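# Active Exploration under Unknown Homomorphisms: the Full Benefit of Abstraction in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

How many more experiments must a scientist run if nobody tells her which experiments are equivalent? De Santi et al. (2024) showed that Active Exploration (AE) becomes cheaper when the agent is handed an exact MDP homomorphism. They left unknown and approximate homomorphisms open. We settle both cases at once, with the optimal rate, for experiments built by a sequence of choices. Our polynomial-time algorithm is told nothing about the abstraction. After $n$ steps, its squared error is at most
$$(1+\alpha)\eta^2+\frac{\bar S A}{n}\,\mathrm{poly}\big(\log (Sn),1/\alpha\big),$$
simultaneously for all action-preserving homomorphisms. Here $S$ and $A$ count states and actions, $\bar S$ counts abstract states, $\eta$ measures the violation of invariance, and $\alpha\in(0,1]$ is arbitrary. The term $\bar SA/n$ is minimax optimal, whereas methods that rely only on low rank must pay $\bar S^2/n$. We also recover an explicit abstract model, and extend the guarantee to hidden symmetry groups of stochastic MDPs.

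## 1. Introduction

In Active Exploration, an agent moves through a controlled Markov process to estimate an unknown function $f$ of the state from noisy measurements (Tarbouriech and Lazaric, 2019; Mutný et al., 2023). Without structure, accuracy $\epsilon$ costs order $S/\epsilon^2$ measurements. This is out of reach when the states are, for instance, all compounds that can be assembled in a given number of steps.

De Santi et al. (2024) address this by abstraction. If an MDP homomorphism compresses the states into $\bar S=\Phi S$ classes on which $f$ is constant, only $\bar S$ numbers have to be estimated. Their method needs the homomorphism as input and needs the invariance to be exact. In scientific discovery, however, the invariances are often among the unknowns, and they seldom hold exactly.

Removing these assumptions is useful only if the factor $\Phi$ survives. A search over all abstract models keeps the sample size nearly linear in $\bar S$, but takes exponential time. Spectral methods are efficient, but they treat an abstraction as a low-rank structure, and this forces a sample size of order $\bar S^2$ (Proposition 3). A quadratic dependence cancels the whole benefit unless $\Phi<S^{-1/2}$. We therefore ask:

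> *Can an efficient agent obtain the full factor $\Phi$ from a homomorphism that it does not know and that holds only approximately?*

We answer positively. Our contributions are:

- A reduction from competing with all abstractions to one inequality per step (Sec. 3 and 4).
- **L**atent **A**bstraction **E**xploration (LAE), an algorithm that enforces this inequality with a number of measurements nearly linear in the size of the abstraction (Sec. 5).
- An oracle inequality with the minimax rate, a procedure that returns an abstract model, and lower bounds (Sec. 6).
- Guarantees for compound construction, hidden symmetry groups, and unknown stochastic dynamics (Sec. 7).

To our knowledge, no polynomial-time method was known to reach this rate under misspecification.

## 2. Background and Notation

Inner products and norms of functions on a finite set refer to the uniform probability measure. Vector norms are Euclidean. The notation $\tilde O$ hides polylogarithmic factors in the parameters and in $1/\delta$. Running times count real arithmetic operations.

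### 2.1 Active Exploration

A controlled Markov process (CMP) has $S$ states $\mathcal S$, $A$ actions $\mathcal A$, and a transition model $P$. A visit to $s$ yields an independent observation in $[0,1]$ with mean $f(s)$. After $n$ steps the agent returns $\hat f$, with error
$$\xi_n=\frac1S\sum_{s}|\hat f(s)-f(s)|\le\|\hat f-f\|.$$

### 2.2 Homomorphisms and Their Defect

A homomorphism $h=(\psi,\{\phi_s\})$ of the dynamics maps states and actions onto those of an abstract CMP (Ravindran and Barto, 2001), so that
$$\bar P(\bar s'\mid\psi(s),\phi_s(a))=\sum_{s':\,\psi(s')=\bar s'}P(s'\mid s,a).$$
We call $h$ *action-preserving* if every $\phi_s$ is the identity, as in both experiments of De Santi et al. Its compression term is $\Phi=\bar S/S$. We do not require $f$ to be invariant. Instead we define the *defect*
$$\eta(h)=\min_{\bar f}\|f-\bar f\circ\psi\|.$$
The class means attain the minimum. Any estimate that is constant on classes satisfies $\|\hat f-f\|\ge\eta(h)$, even when $h$ is known.

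### 2.3 Concentration

Besides Hoeffding's inequality, we use two standard facts about i.i.d. samples. Each holds with probability at least $1-\delta$.

- **Median of means.** If $\mathbb EX^2\le1$, then $O(\rho^{-2}\log(2/\delta))$ samples estimate $\mathbb EX$ within $\rho\le1$.
- **Bernstein.** If $|X|\le b$, $\mathbb EX^2\le b\,\mathbb EX$ and $\gamma\in(0,1]$, the mean of $m$ samples is within $\gamma\,\mathbb EX+2b\ln(2/\delta)/(\gamma m)$ of $\mathbb EX$.

## 3. Problem Setting

We describe an experiment by an *address* $z\in\Sigma^H$, a word of length $H$ over an alphabet of size $B\ge2$. A *query* at $z$ returns an independent observation in $[0,1]$ with mean $F(z)$. Nothing else is assumed about $F$.

The running example is the *construction process*, a version of the chemical environment of De Santi et al. Its states are the words of length at most $H$ over $\Sigma=\mathcal A$. An action appends a letter, and after length $H$ the process returns to the empty word. A query costs one episode, and $H\le\log_2S$.

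**Definition 1 (Abstract Models).** The class $\mathcal G_k$ consists of the functions $g(z)=\bar f(\bar s_H)$, where
$$\bar s_0=1,\qquad \bar s_t=\bar P_t(\bar s_{t-1},z_t),$$
for arbitrary tables $\bar P_t:[k]\times\Sigma\to[k]$ and values $\bar f:[k]\to[0,1]$. We set $\mathrm{opt}_k=\min_{g\in\mathcal G_k}\|F-g\|$.

These are the ordered branching programs of width $k$ with real outputs. For an action-preserving homomorphism of the construction process, the restriction of $\bar f\circ\psi$ to words of any one length lies in $\mathcal G_{\bar S}$.

At step $t$ we write $z=(x,y)$, with prefix $x\in\Sigma^t$ and suffix $y\in\Sigma^{H-t}$. The state $\bar s_t$ splits the prefixes into at most $k$ *cells*, and the row $g(x,\cdot)$ depends only on the cell of $x$.

Our target is squared error close to $\mathrm{opt}_k^2+k/n$, which is the error of class averaging when the best tables are known.

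## 4. From Unknown Abstractions to Nested Subspaces

We do not try to identify the best abstraction. We keep a small space of prefix features that loses little against any abstraction. Start from $u_0=1\in\mathbb R$ and define
$$v_t(xa)=\sqrt B\;u_{t-1}(x)\otimes e_a,\qquad u_t=U_t^\top v_t, \tag{1}$$
where $U_t$ is a matrix with orthonormal columns, to be chosen. By induction, $\mathbb E[v_tv_t^\top]=I$ and $\mathbb E[u_tu_t^\top]=I$.

Let $\mathcal W_t$ be the space of functions $(x,y)\mapsto\langle u_t(x),c(y)\rangle$ with $c$ arbitrary. Equivalently, it is generated in the same way by $v_{t+1}$ at step $t+1$. Thus $\mathcal W_0$ contains every function, and $\mathcal W_t\subseteq\mathcal W_{t-1}$. Let $F_t$ be the orthogonal projection of $F$ on $\mathcal W_t$, and let $R_t=F_{t-1}-F_t$ be the part discarded at step $t$.

Fix $\alpha,\epsilon\in(0,1]$ and put $\beta=\alpha/12$.

**Definition 2 (Saturation).** Step $t$ is *saturated* if every $g\in\mathcal G_k$ satisfies
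$$\langle R_t,g\rangle\le\frac\beta H\|g-F_t\|^2+\beta\|R_t\|^2+\frac{\epsilon^2}{16H}. \tag{2}$$

**Proposition 1 (From Steps to Global Error).** Suppose steps $1,\dots,H-1$ are saturated. Then every random $g\in\mathcal G_k$, with mean $\bar g$, satisfies
$$\|F-F_{H-1}\|^2\le\|F-\bar g\|^2+\alpha\,\mathbb E\|F-g\|^2+\epsilon^2/2.$$

The proof is in Appendix A. It remains to saturate each step with a number of features and queries nearly linear in $k$.

## 5. Latent Abstraction Exploration (LAE)

The algorithm uses the parameters
$$\mu=\frac{2\beta^2}{H},\qquad \lambda=\frac{8\beta^3}{H^2},\qquad \theta=\mu^2,\qquad \nu=\frac{\lambda\epsilon^2}{120H},$$
$$k'=1+\lceil k\ln(2/\nu)\rceil,\qquad T=\lceil\theta^{-1}\ln(1/\nu)\rceil.$$
Note that $\nu\le\lambda\le\mu\le1/72$. Fix a step $t$, write $v=v_t\in\mathbb R^d$, and define
$$m(y)=\mathbb E_x[v(x)F(x,y)],\qquad q(w)=\mathbb E_y\langle w,m(y)\rangle^2.$$
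An orthogonal projector $\mathbf K$ on $\mathbb R^d$, with complement $\mathbf Q=I-\mathbf K$, splits $F_{t-1}$ into a kept part and a residual:
$$M(x,y)=\langle\mathbf Kv(x),m(y)\rangle,\qquad R(x,y)=\langle\mathbf Qv(x),m(y)\rangle.$$
They satisfy $\langle R,M\rangle=0$ and $\|R\|^2+\|M\|^2\le1$. The proofs for this section are in Appendix B.

**Estimating energies.** The quadratic form $q$ has order $d^2$ coefficients, too many to learn. We can still evaluate it on a long list of vectors, because all the evaluations share the same queries.

**Lemma 1 (Multiscale Estimation).** Let $\mathcal L\subset\mathbb R^d$ be a finite list and let $\theta,\tau,\delta\in(0,1)$. With
$$O\Big(\theta^{-3}\tau^{-1}\log^4\frac{2|\mathcal L|}{\theta\tau\delta}\Big)$$
queries and polynomial time, one can compute numbers $\hat q(w)\ge0$ such that, with probability at least $1-\delta$,
$$q(w)\le\hat q(w)\le(1+\theta)q(w)+\tau\|w\|^2\qquad\text{for all }w\in\mathcal L. \tag{3}$$

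**Landmarks.** Draw prefixes $x_1,\dots,x_N$ independently, with density $\frac12(1+\|v(x)\|^2/d)$ relative to the uniform measure. Below, $v_i$ abbreviates $v(x_i)$. Give $x_i$ the weight
$$\omega_i=\frac{2}{N(1+\|v_i\|^2/d)},\qquad\text{so that}\qquad\sum_i\omega_i\|v_i\|^2\le2d.$$
For a model with cells $C_1,\dots,C_k$, let $\tilde v=(v,\mathbf 1_{C_1},\dots,\mathbf 1_{C_k})$. The landmarks are *faithful* if, for every model in $\mathcal G_k$,
$$\Big\|\sum_i\omega_i\tilde v(x_i)\tilde v(x_i)^\top-\mathbb E[\tilde v\tilde v^\top]\Big\|_{\rm op}\le\frac{\nu}{k+1}. \tag{4}$$

**Lemma 2 (Faithful Landmarks).** For some $N=\mathrm{poly}(d,k,B,H,1/\nu,\log(1/\delta))$, the landmarks are faithful with probability at least $1-\delta$. They can be drawn in polynomial time without any query.

**Growing the subspace.** If $x_i$ and $x_j$ lie in the same hidden cell, the prediction at $x_i$ should improve by borrowing from $x_j$. The residual left after a small amount of borrowing is represented by
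$$w_{ij}=\mathbf Qv_i-\lambda\,\mathbf K(v_j-v_i)-\mu\,\mathbf Qv_j. \tag{5}$$
The $\mu$-term copies part of the residual of $x_j$. The $\lambda$-term moves the kept part of $x_i$ toward that of $x_j$. This second term makes the slack in (2) proportional to $\|g-F_t\|^2$, which is the source of the fast rate.

For a set of *anchors* $J\subseteq[N]$, define
$$\mathrm{cost}(J)=\sum_i\omega_i\min_{j\in J}\hat q(w_{ij}),$$
and let $j(i)$ be a minimizing anchor for $i$. Let $\mathbf K'$ be the orthogonal projector on
$$\mathrm{range}(\mathbf K)+\mathrm{span}\Big\{\sum_{i:\,j(i)=j}\omega_iv_i\;:\;j\in J\Big\}. \tag{6}$$

---

**Algorithm 1: LAE**

**Input:** $k,\alpha,\epsilon,\delta$. Each randomized subroutine uses failure probability $\delta/(H(T+1))$.

1. For $t=1,\dots,H-1$:
   - (a) Form $v_t$ and draw landmarks. Set $\mathbf K=e_1e_1^\top$ and $\mathcal E=1$.
   - (b) With fresh queries, compute all $\hat q(w_{ij})$ by Lemma 1, using $\tau=\nu/d$.
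   - (c) Build $J$ by $k'$ greedy additions, each minimizing the resulting cost.
   - (d) If $\mathrm{cost}(J)+4\nu\le(1-\theta)\mathcal E$, set $\mathbf K\leftarrow\mathbf K'$ and $\mathcal E\leftarrow\mathrm{cost}(J)+4\nu$, and return to (b).
   - (e) Otherwise let the columns of $U_t$ be an orthonormal basis of $\mathrm{range}(\mathbf K)$.
2. Let $d$ be the dimension of $v_H$. From uniform queries, estimate every coordinate of $\mathbb E[v_H(z)F(z)]$ within $\epsilon/\sqrt{2d}$ by median of means. Call the result $\hat m$.

**Return:** $\hat F(z)=\langle v_H(z),\hat m\rangle$.

---

We call one execution of (b)–(d) a *round*. The next statement is the core of the analysis. A model that correlates with the residual guarantees cheap anchors, and cheap anchors certify a smaller residual.

**Proposition 2 (One Round).** Suppose (3) holds with $\tau=\nu/d$, and (4) holds. Define
$$\Psi(g)=(1+2\mu^2)\|R\|^2-2\lambda\langle R,g\rangle+\frac{\lambda^2}{2\mu}\|g-M\|^2.$$

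1. The greedy set satisfies $\mathrm{cost}(J)\le(1+\theta)(\Psi(g)+2\nu)+9\nu$ for every $g\in\mathcal G_k$.
2. If $\mathrm{cost}(J)\le1$, the residual $R'$ of $\mathbf K'$ satisfies $\|R'\|^2\le\mathrm{cost}(J)+4\nu$.

## 6. Theoretical Analysis

The proofs for this section are in Appendix C.

### 6.1 Sample Complexity

> **Theorem 1 (Sample Complexity of LAE).** For every $F:\Sigma^H\to[0,1]$, LAE makes
> $$\tilde O\!\left(\frac{kB}{\epsilon^2}\cdot\frac{H^{14}}{\alpha^{23}}\right)$$
> queries and runs in time $\mathrm{poly}(k,B,H,1/\alpha,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$,
> $$\|\hat F-F\|^2\le(1+\alpha)\,\mathrm{opt}_k^2+\epsilon^2.$$
> On the same event, every random $g\in\mathcal G_k$ with mean $\bar g$ satisfies
> $$\|\hat F-F\|^2\le\|F-\bar g\|^2+\alpha\,\mathbb E\|F-g\|^2+\epsilon^2. \tag{7}$$

The argument has three steps.

**Step 1.** By Proposition 2(2), $\mathcal E$ always bounds the squared residual. It decreases geometrically, so a step has at most $T$ rounds and keeps at most $Tk'$ features.

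**Step 2.** By Proposition 2(1), a round that fails to decrease $\mathcal E$ proves that the step is saturated.

**Step 3.** Proposition 1 combines the steps, and Lemma 1 makes the query cost of each round nearly linear in the number of features.

The input $k$ can be removed by validation.

> **Theorem 2 (Oracle Inequality).** Given only a budget of $n$ queries and $\alpha,\delta$, a polynomial-time algorithm returns $\hat F$ such that, with probability at least $1-\delta$,
> $$\|\hat F-F\|^2\le\min_{k\ge1}\left\{(1+\alpha)\,\mathrm{opt}_k^2+\tilde O\!\left(\frac{kB}{n}\cdot\frac{H^{14}}{\alpha^{23}}\right)\right\}.$$

### 6.2 Recovering an Abstraction

The estimate $\hat F$ is a product of matrices and need not lie in $\mathcal G_k$. It can be rounded to an abstract model of the requested size.

> **Theorem 3 (Explicit Abstract Model).** Run LAE with $\alpha=1$. Without further queries, and in polynomial time, one can compute $g^\circ\in\mathcal G_k$ such that
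> $$\|F-g^\circ\|=O\big(H(\mathrm{opt}_k+\epsilon)\big)$$
> with probability at least $1-2\delta$.

### 6.3 Lower Bounds

**Proposition 3 (Limits).** Consider any adaptive agent with $n$ Bernoulli observations, and let $k=B^t$ with $t\ge1$. Its worst-case expected mean absolute error is $\Omega(\min\{1,\sqrt{p/n}\})$, where:

1. $p=kB$ over the class $\mathcal G_k$, for $t<H$. Even if the tables are known, the bound holds with $p=k$.
2. $p=k^2$ over the functions whose matrix $F(x,y)$ has rank at most $k$ at every step, for $2t\le H$.
3. $p=S$ in the binary construction process, over the functions that have zero defect for some homomorphism with $H+2$ abstract states and arbitrary action maps.

Part 1 shows that Theorem 2 is optimal in $k$, $B$ and $n$, up to logarithms. Part 2 shows that low rank alone cannot give this rate. Part 3 shows that hidden action maps must be restricted in some way.

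The freedom to choose experiments also appears to be necessary. The class $\mathcal G_2$ contains all parities. An analogue of Theorem 1 for uniformly random experiments would therefore learn noisy parities in polynomial time, which is widely conjectured to be impossible (see Blum et al., 2003).

## 7. Applications

We now return to the AE error $\xi_n$. The proofs are in Appendix D.

**(1) Construction of compounds.** The agent need not be told that toxicity is permutation invariant, nor how closely this holds.

**Corollary 1.** In the construction process, an agent running in time $\mathrm{poly}(n,A,\log S,1/\alpha,\log(1/\delta))$ achieves the following after $n$ steps. With probability at least $1-\delta$, simultaneously for all action-preserving homomorphisms $h$,
$$\xi_n^2\le(1+\alpha)\,\eta(h)^2+\frac{\Phi SA}{n}\,\mathrm{poly}\Big(\log\frac{Sn}{\delta},\frac1\alpha\Big).$$

**(2) Hidden symmetry groups.** Take any known CMP, possibly stochastic, in which each state can be reached from every state in at most $D\ge1$ expected steps. Let $\Gamma$ be a known group of permutations of $\mathcal S$, such as the symmetry group of the dynamics. For a subgroup $G$, define:

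- $\Phi_GS$, its number of orbits;
- $\eta_G$, the distance from $f$ to the $G$-invariant functions;
- $\kappa_G=\max_s|\mathrm{Stab}_\Gamma(s)|/|\mathrm{Stab}_G(s)|$.

The accompanying action symmetries may depend on the state.

**Corollary 2.** With $n$ selected observations, collected in $O(Dn)$ expected steps, an agent achieves with probability at least $1-\delta$
$$\|\hat f-f\|^2\le\min_{G\le\Gamma}\left\{(1+\alpha)\,\eta_G^2+\frac{\kappa_G\,\Phi_GS}{n}\,\mathrm{poly}\Big(\log\frac{Sn}{\delta},\frac1\alpha\Big)\right\}.$$
Its computation is polynomial in $S,A,n,1/\alpha$ and $1/\delta$.

The rotations in the pollutant environment of De Santi et al. act freely, so there $\kappa_G=1$.

**(3) Unknown stochastic dynamics.** In an arbitrary episodic CMP, regard a plan $a_{1:H}$ as an experiment. Its *response* is $F(a_{1:H})=\mathbb E[f(s_H)\mid a_{1:H}]$.

**Corollary 3.** Without knowing $P$, LAE uses $\tilde O(kA)\cdot\mathrm{poly}(H/\epsilon)$ episodes and guarantees, with probability at least $1-\delta$,
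$$\|\hat F-F\|^2\le\|F-\bar F\|^2+\epsilon^2$$
for the response $\bar F$ of every $k$-state stochastic CMP with the same actions and values in $[0,1]$.

In particular, $\bar F=F$ for an action-preserving homomorphism with zero defect. The bound is nearly linear in $k$, although such a model has order $k^2A$ parameters.

## 8. Related Works

**Active Exploration and homomorphisms.** De Santi et al. (2024) analyse AE under a known exact homomorphism, and Mazouz et al. (2026) study the sample complexity of RL under a known symmetry group. Approximate homomorphisms were introduced by Ravindran and Barto (2004). Soleymani et al. (2026) give efficient symmetry discovery for exact invariance under an unknown subgroup of bounded index. Corollary 2 allows any index and any defect, but relies on chosen experiments.

**Learning automata with queries.** Angluin (1987) and Beimel et al. (2000) learn exactly realizable automata, and Ron and Rubinfeld (1995) allow random persistent errors. Closest to our model, Gopalan, Klivans and Meka (2010) learn functions that are near a small-width branching program. Their notion of nearness is stronger than small error under the uniform distribution. Agnostic learning with queries goes back to Goldreich and Levin (1989) for parities and to Gopalan, Kalai and Klivans (2008) for decision trees.

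**Low-rank sweeps.** The nested subspaces in (1) are those of the tensor-train decomposition (Oseledets, 2011) and of matrix product state tomography (Cramer et al., 2010). Bakshi et al. (2024, Appendix B) showed that such a sweep learns matrix product states agnostically from polynomially many quantum copies. We take the sweep from this line of work. Our contribution is the rule that selects the subspaces and the optimal rate that it yields.

**Other tools.** The stopping argument is an energy argument in the style of Frieze and Kannan (1999), and the greedy analysis follows Nemhauser et al. (1978). Lemma 1 applies Levin's strategy of dividing work across scales (see Goldreich, 2014). The sampler in Lemma 2 follows Ferris and Vidal (2012). The addresses in Corollary 2 are the random subproducts of Erdős and Rényi (1965).

## 9. Conclusions

For sequentially built experiments, an efficient agent obtains the compression factor of the best action-preserving abstraction without knowing it, and without requiring exact invariance. Three limitations remain.

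**Exponents.** The factor $H^{14}/\alpha^{23}$ is polylogarithmic in $S$ for fixed $\alpha$, but it is far too large for practice. We have not optimized it.

**Noise.** Our bounds scale with the range of the observations. They do not adapt to state-dependent variances.

**Explicit models.** Theorem 3 loses a factor $H$ in the approximation error. We do not know whether a constant factor is achievable in polynomial time.

## A. Proofs of Section 4

**Proof of Proposition 1.** Fix $g\in\mathcal G_k$. Put $a_t=\|g-F_t\|^2$, $c=\epsilon^2/(16H)$ and $a^+=a_0+2Hc$. Since $\langle R_t,F_t\rangle=0$ and $\beta\le1/12$, inequality (2) gives
$$a_t=a_{t-1}+2\langle R_t,g\rangle-\|R_t\|^2\le a_{t-1}+\frac{2\beta}{H}a_t-\frac12\|R_t\|^2+2c.$$
Summing, for every $r\le H-1$,
$$a_r+\frac12\sum_{t\le r}\|R_t\|^2\le a^++\frac12\max_ta_t.$$
Hence $\max_ta_t\le2a^+$ and $\sum_t\|R_t\|^2\le4a^+$. Let $Z=F-F_{H-1}=\sum_tR_t$. Summing (2) yields
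$$\langle Z,g\rangle\le6\beta a^++Hc\le\frac\alpha2\|F-g\|^2+2Hc.$$
The left side is linear in $g$, so we may average over $g$. Since $Z\perp F_{H-1}$,
$$\|Z\|^2=\langle Z,F-\bar g\rangle+\langle Z,\bar g\rangle\le\frac12\|Z\|^2+\frac12\|F-\bar g\|^2+\frac\alpha2\,\mathbb E\|F-g\|^2+2Hc.$$
Rearrange and use $4Hc\le\epsilon^2/2$. ∎

## B. Proofs of Section 5

**Proof of Lemma 1.** By homogeneity, assume that $\mathcal L$ consists of unit vectors. Fix $w\in\mathcal L$ and write $b(y)=\langle w,m(y)\rangle$. Query $(x,y)$ with $x$ uniform, and let $o$ be the observation. Then $\langle w,v(x)\rangle\,o$ has mean $b(y)$ and second moment at most $1$. In particular, $|b(y)|\le1$. The query itself does not depend on $w$.

Let $\gamma=\theta/10$, $L=\lceil\log_2(10/\tau)\rceil$ and $s_l=2^{-l}$. For $l\in[L]$ define
$$\varphi_l(b)=\min(b^2,s_{l-1})-\min(b^2,s_l)\in[0,s_l].$$
Each $\varphi_l$ is nondecreasing in $|b|$, and
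$$\min(b^2,1)-\tau/10\le\sum_l\varphi_l(b)\le b^2. \tag{8}$$

At level $l$, draw $n_l=\lceil20s_lL\ln(8L|\mathcal L|/\delta)/(\gamma\tau)\rceil$ uniform suffixes. For each of them, compute a median-of-means estimate $\hat b$ with $|\hat b-b|\le\gamma\sqrt{s_l}$. Choose the confidence so that all these estimates, for all $w$, are correct with probability at least $1-\delta/2$. On that event,
$$\varphi_l\Big(\frac b{1+\gamma}\Big)\le\varphi_l(\hat b)\le\varphi_l\Big(\frac b{1-\gamma}\Big). \tag{9}$$
Indeed, if the left side is positive, then $|b|>(1+\gamma)\sqrt{s_l}$, so $|\hat b|\ge|b|/(1+\gamma)$. If the middle term is positive, then $|\hat b|>\sqrt{s_l}$, so $|b|\ge(1-\gamma)|\hat b|$.

Apply Bernstein's inequality to the two outer terms of (9). With probability at least $1-\delta/2$, for all $l$ and $w$, each sample average differs from its mean by at most $\gamma$ times that mean plus $\tau/(10L)$. Let $\bar q$ be the sum over $l$ of the sample averages of $\varphi_l(\hat b)$. By (8) and (9),
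$$\frac{1-\gamma}{(1+\gamma)^2}\,q(w)-\frac\tau5\le\bar q\le\frac{1+\gamma}{(1-\gamma)^2}\,q(w)+\frac\tau{10}.$$
Set $\hat q(w)=\frac{(1+\gamma)^2}{1-\gamma}(\bar q+\tau/5)$. This satisfies (3), because $\big(\frac{1+\gamma}{1-\gamma}\big)^3\le1+10\gamma$ for $\gamma\le1/10$.

Finally, let $\ell=\log(2|\mathcal L|/(\theta\tau\delta))$. A suffix at level $l$ uses $O(\ell/(\gamma^2s_l))$ queries. Since $s_l\ge\tau/20$, we have $n_l=O(s_l\ell^2/(\gamma\tau))$. The factors $s_l$ cancel, and summing over the $L=O(\ell)$ levels gives the bound. ∎

**Proof of Lemma 2.** The matrices $N\omega_i\tilde v(x_i)\tilde v(x_i)^\top$ are i.i.d., have mean $\mathbb E[\tilde v\tilde v^\top]$, and have entries bounded by $2d$. There are at most $k^{kBH}$ choices of tables. Hoeffding's inequality and a union bound give entrywise accuracy $\nu/((k+1)(d+k))$ with polynomial $N$. This implies (4).

The sampling density is a mixture of the uniform density and the densities $\langle e_l,v_t(\cdot)\rangle^2$. It therefore suffices to sample from $\langle w,v_t(\cdot)\rangle^2$ for a unit vector $w$. Write $w=\sum_aw_a\otimes e_a$. By (1),
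$$B^{-t}\langle w,v_t(xa)\rangle^2=B^{-(t-1)}\langle w_a,u_{t-1}(x)\rangle^2.$$
So we choose the last letter $a$ with probability $\|w_a\|^2$. If $t>1$, we recurse with the unit vector $U_{t-1}w_a/\|w_a\|$. ∎

**Proof of Proposition 2(1).** *The hidden cells provide good anchors.* Define
$$\langle X,Y\rangle_N=\sum_i\omega_i\,\mathbb E_y[X(x_i,y)Y(x_i,y)].$$
Let $\Pi$ replace each row by the $\omega$-weighted average of the landmark rows in its cell of $g$. This is an orthogonal projection for $\langle\cdot,\cdot\rangle_N$, and $\Pi g=g$.

In each cell that contains landmarks, draw one of them with probability proportional to its weight. Let $\sigma(i)$ be the landmark drawn in the cell of $x_i$. Writing $M_i$ and $R_i$ for rows, put
$$\Delta_i=\lambda(M_{\sigma(i)}-M_i)+\mu R_{\sigma(i)}.$$
By (5), $\sum_i\omega_i\,q(w_{i\sigma(i)})=\|R-\Delta\|_N^2$. Taking expectations over the draws,
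$$\mathbb E\langle R,\Delta\rangle_N=\lambda\langle R,\Pi M-M\rangle_N+\mu\|\Pi R\|_N^2,$$
$$\mathbb E\|\Delta\|_N^2\le4\lambda^2\|M-\Pi M\|_N^2+2\mu^2\|R\|_N^2.$$
The second line uses that two independent rows of a cell have mean squared distance equal to twice their variance. Young's inequality gives
$$\begin{aligned}\lambda\langle R,g-M\rangle_N&=\lambda\langle R,\Pi M-M\rangle_N+\lambda\langle\Pi R,g-\Pi M\rangle_N\\&\le\mathbb E\langle R,\Delta\rangle_N+\frac{\lambda^2}{4\mu}\|g-\Pi M\|_N^2.\end{aligned}$$
We have $4\le1/(2\mu)$ and $\|g-M\|_N^2=\|g-\Pi M\|_N^2+\|M-\Pi M\|_N^2$. Expanding the square therefore yields
$$\mathbb E\|R-\Delta\|_N^2\le(1+2\mu^2)\|R\|_N^2-2\lambda\langle R,g-M\rangle_N+\frac{\lambda^2}{2\mu}\|g-M\|_N^2. \tag{10}$$

*Passing to the population.* Both $R$ and $g-M$ have the form $\langle\tilde v(x),c(y)\rangle$ with $\mathbb E_y\|c(y)\|^2\le k+1$. By (4), each of the three inner products on the right of (10) is within $\nu$ of its population value. Their coefficients have absolute sum at most $2$, and $\langle R,M\rangle=0$. So (10) is at most $\Psi(g)+2\nu$.

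Next, write
$$w_{ij}=(\mathbf Q+\lambda\mathbf K)v_i-(\lambda\mathbf K+\mu\mathbf Q)v_j. \tag{11}$$
Both matrices are contractions, so
$$\mathbb E\sum_i\omega_i\|w_{i\sigma(i)}\|^2\le4\sum_i\omega_i\|v_i\|^2\le8d.$$
By (3), some outcome $J^*$, with at most one anchor per cell, satisfies
$$\mathrm{cost}(J^*)\le(1+\theta)(\Psi(g)+2\nu)+8\nu. \tag{12}$$

*Greedy selection.* Apply (12) to the one-cell model $g=0$, for which $\Psi(0)\le1+2\mu^2$. This shows that the best single anchor has cost at most $2$.

Now take $J^*$ for a general $g$. Comparing landmark by landmark, any nonempty $J$ satisfies
$$\mathrm{cost}(J)-\mathrm{cost}(J^*)\le\sum_{j\in J^*}\big(\mathrm{cost}(J)-\mathrm{cost}(J\cup\{j\})\big).$$
Each greedy addition thus multiplies a positive excess over $\mathrm{cost}(J^*)$ by at most $1-1/k$. After the remaining $k'-1$ additions, the excess is at most $\nu$. Together with (12), this proves the claim. ∎

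**Proof of Proposition 2(2).** Let $\mathbf C=\mathbb E_y[m(y)m(y)^\top]$. Then $q(w)=\|\mathbf C^{1/2}w\|^2$ and $\|\mathbf C^{1/2}\|_F\le1$. With $\mathbf Q'=I-\mathbf K'$, we have $\|R'\|=\|\mathbf Q'\mathbf C^{1/2}\|_F$.

Put $\mathbf S=\sum_i\omega_iv_iv_i^\top$, so that $\|\mathbf S-I\|_{\rm op}\le\nu$ by (4). By (6), $\mathbf Q'$ annihilates the weighted sum of each cluster. The anchor terms in (11) therefore cancel in
$$\mathbf X:=\mathbf Q'\sum_i\omega_i\,v_i\,w_{ij(i)}^\top=\mathbf Q'\mathbf S(\mathbf Q+\lambda\mathbf K).$$
Since $\mathbf Q'\mathbf K=0$ and $\mathbf Q'\mathbf Q=\mathbf Q'$, we get $\|\mathbf X-\mathbf Q'\|_{\rm op}\le\nu$.

The matrix with columns $\sqrt{\omega_i}\,v_i$ has operator norm at most $\sqrt{1+\nu}$. Hence
$$\|\mathbf X\mathbf C^{1/2}\|_F^2\le(1+\nu)\sum_i\omega_i\,q(w_{ij(i)})\le(1+\nu)\,\mathrm{cost}(J),$$
where the last step uses $q\le\hat q$. Thus $\|R'\|\le\sqrt{(1+\nu)\,\mathrm{cost}(J)}+\nu$. Square this and use $\mathrm{cost}(J)\le1$. ∎

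## C. Proofs of Section 6

**Proof of Theorem 1.** *Resources.* Every accepted round multiplies $\mathcal E$ by at most $1-\theta$ and leaves $\mathcal E\ge4\nu$. A step therefore has at most $T-1$ accepted rounds and $T$ rounds in all. The rank of $\mathbf K$ is at most $Tk'$, so
$$d\le BTk'=\tilde O(kB/\theta)$$
at every step. These bounds hold deterministically.

A round evaluates $N^2$ vectors, all fixed before its queries are drawn. By Lemmas 1 and 2, it makes $\tilde O(d/(\theta^3\nu))$ queries. The total is
$$\tilde O\Big(\frac{HkB}{\theta^5\nu}\Big)=\tilde O\Big(\frac{kBH^{14}}{\alpha^{23}\epsilon^2}\Big).$$
This dominates the $\tilde O(d/\epsilon^2)$ queries of line 2. All other operations are linear algebra in polynomial dimension.

*Accuracy.* With probability at least $1-\delta$, all subroutines succeed. The invariant $\|R\|^2\le\mathcal E$ holds at the start of each step, and Proposition 2(2) preserves it. In the last round of a step, Proposition 2(1) gives, for every $g\in\mathcal G_k$,
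$$(1-\theta)\|R\|^2\le\mathrm{cost}(J)+4\nu\le(1+\theta)(\Psi(g)+2\nu)+13\nu.$$
Dividing by $1+\theta$ yields $(1-2\theta)\|R\|^2\le\Psi(g)+15\nu$. Since $\theta=\mu^2$, this is
$$\langle R,g\rangle\le\frac{\lambda}{4\mu}\|g-M\|^2+\frac{2\mu^2}{\lambda}\|R\|^2+\frac{15\nu}{2\lambda}.$$
In this round $M=F_t$ and $R=R_t$. The three constants equal $\beta/H$, $\beta$ and $\epsilon^2/(16H)$, so the step is saturated.

Finally, $\hat F\in\mathcal W_{H-1}$ and $\|\hat F-F_{H-1}\|^2\le\epsilon^2/2$. Pythagoras and Proposition 1 give (7). Taking $g$ to be a fixed optimal model gives the first inequality. ∎

**Proof of Theorem 2.** Let $\alpha'=\alpha/5$. Divide half of the budget, and failure probability $\delta/2$, equally among the powers of two $k\le n$. For each of them, run LAE with parameter $\alpha'$ and the accuracy that its share permits,
$$\epsilon_k^2=\tilde O\big(kBH^{14}/(\alpha^{23}n)\big).$$
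Skip the run if $\epsilon_k>1$. Clip the outputs to $[0,1]$, which cannot increase their errors, and add the zero function as a candidate. Spend the remaining budget on uniform queries $(z,o)$, and return the candidate with the least empirical squared loss.

For a candidate $V$, let $X=(V(z)-o)^2-(F(z)-o)^2$. Then $|X|\le1$, $\mathbb EX=\|V-F\|^2$ and $\mathbb EX^2\le4\,\mathbb EX$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ the selected candidate has squared error at most
$$\frac{1+\alpha'}{1-\alpha'}\min_V\|V-F\|^2+\tilde O\Big(\frac1{\alpha n}\Big).$$
Now use $(1+\alpha')^2/(1-\alpha')\le1+\alpha$, and round an arbitrary $k$ up to a power of two. If that value was not run, the claimed bound exceeds $1$ and holds trivially. ∎

**Proof of Theorem 3.** Let $g$ be a model closest to $\hat F$. By Theorem 1, $\eta:=\|\hat F-g\|=O(\mathrm{opt}_k+\epsilon)$. Let $V$ be $\hat F$ clipped to $[0,1]$. On prefixes of length $t$, define the pseudometric
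$$\mathrm{dist}(x,x')=\min\{1,\|\hat F(x,\cdot)-\hat F(x',\cdot)\|\}.$$
It dominates the distance between rows of $V$. Since $\hat F$ is a product of matrices, it is computable in polynomial time by a backward recursion on Gram matrices.

*Clustering each step.* Sample $\mathrm{poly}(k,1/\epsilon,\log(H/\delta))$ uniform prefixes. In each cell of $g$, consider the squared distance from a row of $\hat F$ to the row of $g$. At least half of the cell has this quantity at most twice its cell average. With high probability, the sample contains such a prefix from every cell of mass at least $\epsilon^2/k$. Taking these prefixes as centers gives mean squared distance at most $6\eta^2+\epsilon^2$.

For any $k$ sample indices, the other sample points are independent of those centers. By Hoeffding's inequality and a union bound, empirical and population costs agree within $\epsilon^2$ for all choices of centers in the sample. In a finite metric space, the sum of squared distances to $k$ centers can be minimized within a constant factor in polynomial time (Gupta and Tangwongsan, 2008). With probability at least $1-\delta/2$, we thus obtain for every $t$ a nearest-center map $c_t$, with at most $k$ values, such that
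$$\mathbb E_x\,\mathrm{dist}(x,c_t(x))^2\le\rho^2=O(\eta^2+\epsilon^2).$$

*Linking the steps.* For each value $\bar s$ of $c_t$, independently draw a representative $X_t(\bar s)$ uniformly from $c_t^{-1}(\bar s)$. Let $X_0$ be the empty word. Define $g^\circ$ by
$$\bar P_t(\bar s,a)=c_t(X_{t-1}(\bar s)\,a),\qquad\bar f(\bar s)=V(X_H(\bar s)).$$

Run this model on a uniform $z$. Put $x_t=X_t(\bar s_t)$ and $x_t'=x_{t-1}z_t$. By induction, over the randomness of $z$ and of the representatives, both $x_t'$ and $x_t$ are uniform on $\Sigma^t$. They have the same center, and the pair is independent of $z_{>t}$. Each term of
$$V(z)-g^\circ(z)=\sum_{t=1}^H\big(V(x_t',z_{>t})-V(x_t,z_{>t})\big)$$
therefore has root mean square at most $2\rho$. Hence $\mathbb E\|V-g^\circ\|^2\le4H^2\rho^2$.

To draw the representatives, use rejection sampling capped at $r=\lceil kH/\epsilon^2\rceil$ trials, with an arbitrary choice on failure. A cluster of mass $p$ is both visited and affected by a failure with probability $p(1-p)^r\le1/r$. The cap thus adds at most $\epsilon^2$ to the expected squared error.

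Repeat the linking $O(\log(1/\delta))$ times and keep the model closest to $V$, estimating squared distances within $\epsilon^2$ by simulation. Markov's inequality and the triangle inequality complete the proof. ∎

**Proof of Proposition 3.** We use Assouad's argument. Split a domain into $p$ equal parts. On part $j$, let the mean be $\frac12+\gamma\sigma_j\varsigma(z)$, where $\varsigma$ is a known sign, $\sigma\in\{\pm1\}^p$ is unknown, and
$$\gamma=\min\{1/4,\sqrt{p/(32n)}\}.$$
Flipping $\sigma_j$ changes the law of an observation in part $j$ by KL divergence at most $16\gamma^2$. By the chain rule, the divergence between the two histories, averaged over $j$ and $\sigma$, is at most $16\gamma^2n/p\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

The errors of any estimate on part $j$ under the two signs sum to at least $2\gamma$. So the expected error, averaged over $\sigma$, is at least $\gamma/2$. It remains to choose the parts.

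1. Take $\varsigma=1$ and split by the first $t+1$ letters. A model in $\mathcal G_k$ can store the first $t$ letters, and afterwards the sign. For known tables, split by the first $t$ letters.
2. Split by the first $2t$ letters. At each step, $F(x,y)$ has at most $k$ rows or at most $k$ distinct columns.
3. Set $f=1/2$ on words shorter than $H$. Split the full words, which are at least half of the states, into the $2^{H-1}\ge S/4$ sibling pairs. Let $\varsigma(z)=(-1)^{z_H}$. Map each short word to its length and each full word to the sign of $f-1/2$. At length $H-1$, relabel each action by the sign that it produces. This is a homomorphism with $H+2$ states and zero defect. ∎

## D. Proofs of Section 7

**Proof of Corollary 1.** An episode takes $H+1$ steps and can visit any chosen word. Divide the episodes and the failure probability equally among the $H+1$ lengths. Use a sample mean for the empty word and Theorem 2 for each positive length.

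The abstract dynamics of an action-preserving $h$ are deterministic, so on each length $\bar f\circ\psi$ lies in $\mathcal G_{\bar S}$. Average the resulting bounds with weights $A^l/S$, where $l$ is the length. The approximation terms average to at most $(1+\alpha)\eta(h)^2$. Finally, $H\le\log_2S$. ∎

**Proof of Corollary 2.** Let $\alpha'=\alpha/5$ and $H=\lceil\log_2(2S^2/(\alpha'^2\delta))\rceil$. Draw $\gamma_1,\dots,\gamma_H$ uniformly from $\Gamma$, which takes polynomial time by the Schreier–Sims algorithm. For each of the $p$ orbits $\Omega$ of $\Gamma$, fix $s_\Omega\in\Omega$ and use the binary addresses
$$\chi(z)=\gamma_1^{z_1}\cdots\gamma_H^{z_H}s_\Omega.$$

*The addresses are nearly uniform.* Apply the factors from right to left, and let $\rho$ be the current density relative to the uniform measure on $\Omega$. Initially $\|\rho-1\|^2<|\Omega|$. Each factor replaces $\rho$ by the average of $\rho$ and a random translate. By transitivity, the translate of $\rho-1$ has expectation zero, so $\mathbb E\|\rho-1\|^2$ halves. Also $\|\rho-1\|_\infty^2\le|\Omega|\,\|\rho-1\|^2$. By Markov's inequality, with probability at least $1-\delta/2$, the final density lies in $[1-\alpha',1+\alpha']$ on every orbit.

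*Invariant functions are abstract models.* Let $f_G$ be the average of $f$ over $G$-orbits. One can compute $f_G\circ\chi$ by storing only the coset $G\gamma_1^{z_1}\cdots\gamma_t^{z_t}$. Hence $f_G\circ\chi\in\mathcal G_{[\Gamma:G]}$.

*Estimation.* On each orbit, apply Theorem 2 to $f\circ\chi$ with budget $\lfloor n/p\rfloor$, parameter $\alpha'$ and failure probability $\delta/(2p)$. If $n<p$, the claim is trivial. A query is answered by travelling to $\chi(z)$. Let $\hat f(s)$ be the average of $\hat F$ over $\chi^{-1}(s)$. Jensen's inequality and the density bounds give, for every $G$,
$$\|\hat f-f\|^2\le\frac{(1+\alpha')^2}{1-\alpha'}\,\eta_G^2+\frac{p\,[\Gamma:G]}{n}\,\mathrm{poly}\Big(\log\frac{Sn}\delta,\frac1\alpha\Big).$$
By the orbit–stabilizer theorem,
$$[\Gamma:G]=\sum_s\frac{|\mathrm{Stab}_\Gamma(s)|}{|\mathrm{Stab}_G(s)|},$$
where $s$ ranges over representatives of the $G$-orbits inside any one $\Omega$. Summing over $\Omega$ gives $p\,[\Gamma:G]\le\kappa_G\Phi_GS$. ∎

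**Proof of Corollary 3.** Executing a plan and keeping the last observation is a query to $F$. Given a $k$-state stochastic CMP, independently sample its initial state and one successor for each triple $(t,\bar s,a)$. This defines a random $g\in\mathcal G_k$. A run consults each table once, so $\mathbb Eg=\bar F$. Apply (7) with $\alpha=\epsilon^2/2$ and accuracy $\epsilon/\sqrt2$, using $\|F-g\|\le1$. ∎
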